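# Panel nonparametric regression with fixed effects and a large cross-section

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C13, C14, C23

*Keywords:* Panel data; Nonparametric regression; Cross-sectional dependence; Generalized least squares; Efficiency bound

**Abstract.** A function of a common regressor is estimated from $N$ series of length $T$, with fixed effects and an unstructured cross-sectional covariance matrix. A feasible GLS estimate is shown to be asymptotically equivalent to the one using the true matrix whenever $N/T\to0$. The errors may be mixing and conditionally heteroscedastic, subject to moment and continuity conditions that are uniform over their linear combinations. No estimate has this property under a weaker growth condition. For serially independent, homoscedastic Gaussian errors with $N/T\to c$, the exact local minimax cost of not knowing the matrix is found and attained. Under elementwise conditions and a known bound on the GLS weights, a weaker equivalence holds with no restriction on $N$.

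## 1. Introduction

When many series respond to the same observed variable, pooling them sharpens nonparametric estimates of the response, by an amount that depends on how their errors are correlated. Robinson (2012) developed generalized least squares (GLS) estimates of a common trend. Lee and Robinson (2015), hereafter LR, did so for the model

$$Y_{it}=\lambda_i+m(Z_t)+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

with fixed effects $\lambda_i$, an unknown function $m$, a stationary $q$-dimensional regressor $Z_t$, and errors that may be conditionally heteroscedastic and dependent in both dimensions. Their Theorem 7 justifies estimating the error covariance matrix. The argument multiplies an elementwise estimation error by $N$, which confines $N$ to $o(T^{1/2})$.

In later work, Soberon et al. (2022) parameterized the cross-sectional dependence; Soberon et al. (2025) studied efficient estimation of a partly linear model; Bai et al. (2021) justified feasible GLS for linear panels with weakly dependent errors. We know of no result for (1) with an unstructured covariance matrix that goes beyond LR's range of $N$, or that says how large $N$ can be.

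We settle this question. Under the conditions of Section 2, $N/T\to0$ suffices for matching GLS. Only moments of order $\mu>2$ are used, and the conditional covariance matrix need not be differentiable or have bounded eigenvalues. The condition $N/T\to0$ is also necessary, already for independent Gaussian error vectors with a nearly spherical covariance matrix.

For serially independent, homoscedastic Gaussian errors we also find what is possible beyond this range. Suppose $N/T\to c$, and that the simple cross-sectional average has at most $\rho$ times the variance of the GLS average. For local decision problems about $m$ with bounded loss, ignorance of the covariance matrix is equivalent, in the minimax sense, to multiplying the GLS variance by

$$\gamma(c,\rho)=1+\left\{\Big(\frac1c-1\Big)_+ +\frac1{\rho-1}\right\}^{-1}, \tag{2}$$

where $x_+=\max(x,0)$, $1/0=\infty$ and $1/\infty=0$.

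Several ingredients come from elsewhere. Sample splitting follows Schick (1986). That a sample covariance matrix can be bounded from below under weak moment conditions was shown by Koltchinskii and Mendelson (2015) and Oliveira (2016); see Ziemann et al. (2023) for mixing data. The shrinkage weights of Section 4 are essentially those of Bodnar et al. (2018) for portfolio choice. For $c<1$, expression (2) is their limiting relative variance, and Dicker (2013) found the corresponding risk to be optimal among linearly equivariant prediction rules. Our bound concerns all decisions about $m$, whether or not they proceed by estimating weights.

Section 2 gives the infeasible estimate and regularity conditions. Section 3 treats feasible estimation, and Section 4 the efficiency bound. Theorems are proved in Appendix A, using lemmas from Appendix B.

## 2. Infeasible GLS estimation

Stack (1) as $Y_t=\lambda+m(Z_t)\mathbf 1+U_t$, where $\mathbf 1$ is the $N$-vector of ones, and impose $\mathbf 1'\lambda=0$. Limits are as $T\to\infty$. We allow $N\ge2$, $\lambda$, $m$ and the error distribution to depend on $T$, but not the law of $\{Z_t\}$. The generic constant $C$ does not depend on $T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

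Fix the estimation point $z$. Let $\Omega(x)=E(U_tU_t'\mid Z_t=x)$, with elements $\omega_{ij}(x)$, and suppose $\Omega=\Omega(z)$ is positive definite. Define

$$e=\mathbf 1/N,\qquad v=e'\Omega e,\qquad v^*=(\mathbf 1'\Omega^{-1}\mathbf 1)^{-1},\qquad w=v^*\Omega^{-1}\mathbf 1 .$$

With $|u|_\Omega^2=u'\Omega u$,

$$|u|_\Omega^2=v^*+|u-w|_\Omega^2\qquad\text{whenever }\mathbf 1'u=1. \tag{3}$$

For a kernel $K$ and bandwidth $a$, put $K_t=K((Z_t-z)/a)$ and $\ell_t=K_t/\sum_{r=1}^TK_r$. The infeasible GLS estimate is

$$\tilde m^*(z)=\sum_t\ell_t\,w'(Y_t-\lambda)=\bar m(z)+\sum_t\ell_t\,w'U_t,\qquad \bar m(z)=\sum_t\ell_t\,m(Z_t).$$

This is LR's estimate apart from the constant $w'\lambda$, which we subtract so that one normalization serves for every $z$. The smoothing error $\bar m(z)-m(z)$ is that of an ordinary Nadaraya–Watson estimate, and is shared by all the estimates we construct. The stochastic term has order

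$$\sigma_T=\{v^*/(Ta^q)\}^{1/2}.$$

Since $v^*$ is typically of order $1/N$ under weak cross-sectional dependence, approximation errors must be compared with $\sigma_T$.

**Assumption 1.** $(Z_t,U_t)$ is strictly stationary. Its strong mixing and absolute regularity coefficients are bounded by nonincreasing sequences $\alpha(j)$ and $\beta(j)$ not depending on $T$, where $\beta(j)\to0$ and, for some $\mu>2$, $\sum_{j\ge n}\alpha(j)^{1-2/\mu}=o(n^{-1})$.

**Assumption 2.** $E(U_t\mid Z_t)=0$.

**Assumption 3.** $Z_t$ has a bounded density $f$, continuous and positive at $z$. The pairs $(Z_t,Z_{t+j})$, $j\ge1$, have uniformly bounded densities.

**Assumption 4.** For an integer $s\ge1$, the partial derivatives of $m$ of orders $1,\dots,s$ are continuous and bounded by $C$.

**Assumption 5.** $K$ is bounded and integrable, $\int K=1$, $a\to0$ and $Ta^q\to\infty$.

**Assumption 6.** For all $u$ and $x$,

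$$E(|u'U_t|^\mu\mid Z_t=x)\le C|u|_\Omega^\mu,\qquad |u'\{\Omega(x)-\Omega\}u|\le\psi(|x-z|)\,|u|_\Omega^2,$$

where $\psi$ is a fixed nondecreasing function with $\psi(0+)=0$.

The rate for $\alpha(j)$ is that of Robinson (1983) and LR, and no rate is imposed on $\beta(j)$. For a fixed error distribution, Assumption 6 requires only bounded conditional $\mu$th moments and continuity of $\Omega(x)$ at $z$. For growing $N$ it is not implied by elementwise conditions, which Theorem 3 treats separately.

By Rosenthal's inequality, the moment condition holds if $\Omega(x)\le C\Omega$ and $U_t=B(Z_t)\eta_t$, where $\eta_t$ is independent of $Z_t$ and has independent standardized elements with bounded $\mu$th moments. Any number of common factors, of any strength, is thus permitted.

## 3. Feasible GLS estimation

Let $h$ be a second bandwidth and $W=\{x:|x-z|\le h\}$. Partition $\mathbb R^q$ into cubes of side $a$. Let $\mathcal G$ be the space of functions on $W$ that are polynomials of degree less than $s$ on each cube. Its dimension is $d\le C\{1+(h/a)^q\}$.

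For a set $\mathcal T$ of dates with $Z_t\in W$, regress each series on $\mathcal G$. Let $S(\mathcal T)$ be the matrix of residual sums of squares and products, so that

$$u'S(\mathcal T)u=\min_{g\in\mathcal G}\sum_{t\in\mathcal T}\{u'Y_t-g(Z_t)\}^2 .$$

The weights for each half of the sample are estimated from the quarter furthest from it. Put

$$B_1=\{t\le T/2\},\quad B_2=\{t>T/2\},\quad \mathcal Q_1=\{t>3T/4\},\quad \mathcal Q_2=\{t\le T/4\}.$$

Let $\mathcal T_j=\{t\in\mathcal Q_j:Z_t\in W\}$ and $\hat\Omega_j=S(\mathcal T_j)/|\mathcal T_j|$. Let $\hat w_j$ be the shortest minimizer of $u'\hat\Omega_ju$ subject to $\mathbf 1'u=1$, and $\hat v_j$ the minimum.

Write $\bar Y_j$ and $\bar U_j$ for the averages of $Y_t$ and $U_t$ over $B_j$. With $\hat\lambda_j=(I-\mathbf 1e')\bar Y_j$, our estimate is

$$\hat m(z)=\sum_{j=1}^2\sum_{t\in B_j}\ell_t\,\hat w_j'(Y_t-\hat\lambda_j). \tag{4}$$

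If $\Omega$ were known and $w$ replaced $\hat w_j$, (4) would equal $\tilde m^*(z)-\Delta$, where

$$\Delta=\sum_{j=1}^2L_j(w-e)'\bar U_j,\qquad L_j=\sum_{t\in B_j}\ell_t .$$

Thus $\Delta$ is due solely to estimating the fixed effects.

**Assumption 7.** $h\to0$ and, for some positive integers $k=k_T$,

$$\frac{\beta(k)}{h^q}+\frac{kN}{Th^q}+\frac{k}{Ta^q}\to0 .$$

Such an $h$ exists whenever $N/T\to0$. Take $\varrho=N/T+(Ta^q)^{-1}$, $k=\lceil\varrho^{-1/2}\rceil$ and $h^q=\{\beta(k)+\varrho^{1/2}\}^{1/2}$. If $\beta(j)=O(1/j)$, one can simply take $h^q=\varrho^{1/3}$.

**Theorem 1.** *Under Assumptions 1–7,*

$$\hat m(z)=\tilde m^*(z)-\Delta+o_p(\sigma_T+a^s), \tag{5}$$

*and $\Delta=O_p(\{(v-v^*)/T\}^{1/2})$. If $a^{2s}=o(v^*)$, the remainder in (5) is $o_p(\sigma_T)$ and $\hat v_j/v^*\to_p1$.*

The condition $a^{2s}=o(v^*)$ is automatic when $a^s=O(\sigma_T)$, and so at the bandwidth that balances these two terms. Put $\kappa=\int K^2$ and $\hat v=(\hat v_1+\hat v_2)/2$.

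**Theorem 2.** *Let Assumptions 1–7 hold and $(a^{2s}+a^qv)/v^*\to0$. Then*

$$\frac{\hat m(z)-\bar m(z)}{\sigma_T}\to_d \mathcal N\Big(0,\frac{\kappa}{f(z)}\Big),\qquad \frac{\hat m(z)-\bar m(z)}{(\hat v\sum_t\ell_t^2)^{1/2}}\to_d\mathcal N(0,1).$$

If the error need only be small relative to $(Ta^q)^{-1/2}$, elementwise conditions suffice and $N$ can be arbitrary. We constrain the norm of the weights, as DeMiguel et al. (2009) and Fan et al. (2012) did for portfolios.

**Assumption 8.** For all $i,j,x$, $E(|U_{it}|^\mu\mid Z_t=x)\le C$ and $|\omega_{ij}(x)-\omega_{ij}(z)|\le\psi(|x-z|)$, with $\psi$ as in Assumption 6. Also, $N|w|^2\le C_0$ for a known constant $C_0$.

**Theorem 3.** *Let Assumptions 1–5 and 8 hold, and let Assumption 7 hold with $N$ replaced by 1. In (4), take $\mathcal G$ to be the constants and compute $\hat w_j$ under the extra constraint $N|u|^2\le C_0$. Then, for every sequence $N$,*

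$$\hat m(z)=\tilde m^*(z)+o_p\{(Ta^q)^{-1/2}\}.$$

This gives full GLS efficiency when $v^*$ is bounded away from zero.

## 4. Efficiency when $N$ is comparable with $T$

The results of this section are for Gaussian errors.

**Assumption 9.** The $U_t$ are independent $\mathcal N(0,\Omega)$ vectors, independent of $\{Z_t\}$, and $N/T\to c\in[0,\infty]$.

Now almost all dates should be used to estimate the weights. Take $\mathcal T=\{t\le T:Z_t\in W,\ K_t=0\}$ and $S=S(\mathcal T)$, with the piecewise polynomial $\mathcal G$. Let $\nu$ be the residual degrees of freedom and $\hat c=(N-1)/\nu$. If $\hat c\ge1$, put $\check w=e$. Otherwise put

$$\check w=\hat\theta\,\frac{S^{-1}\mathbf 1}{\mathbf 1'S^{-1}\mathbf 1}+(1-\hat\theta)e,\qquad \hat\theta=\frac{(1-\hat c)\hat R}{\hat c+(1-\hat c)\hat R}, \tag{6}$$

where $\hat R=\{(1-\hat c)(e'Se)(\mathbf 1'S^{-1}\mathbf 1)-1\}_+$. Define

$$\check m(z)=\sum_t\ell_t\,\check w'(Y_t-\hat\lambda),\qquad \hat\lambda=(I-\mathbf 1e')T^{-1}\sum_tY_t .$$

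**Theorem 4.** *Let Assumptions 1, 3–5 and 9 hold, let $K$ have bounded support, and let $h\to\infty$ with $h^q=o(Ta^q)$. Suppose $(a^{2s}+a^qv)/v^*\to0$ and $v/v^*\to\rho\in[1,\infty]$, with $\rho<\infty$ if $c\ge1$. Then*

$$\frac{\check m(z)-\bar m(z)}{(v^*\sum_t\ell_t^2)^{1/2}}\to_d\mathcal N(0,\gamma(c,\rho)).$$

For example, if $c=1/2$ and $\rho=3$, the variance relative to GLS is $5/3$, against 3 for equal weights.

To show that (2) cannot be improved, let $E_T$ be sets with $P(Z_t\in E_T)\to0$, such as shrinking neighbourhoods of $z$. Let $\mathcal M_T$ be any class of measurable functions that coincide outside $E_T$. Consider any decision problem with a Euclidean action space and a loss in $[0,1]$ that depends on $T$, the action, $m$ and the regressors. Randomized rules are allowed.

Let $\mathcal R(\mathcal O)$ be the minimax risk in (1) over $m\in\mathcal M_T$, all $\lambda$, and $\Omega$ in a class $\mathcal O$. Let $\mathcal R^0(\tau)$ be the minimax risk over $\mathcal M_T$ in the single regression

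$$y_t=m(Z_t)+\tau^{1/2}\varepsilon_t,\qquad t=1,\dots,T, \tag{7}$$

where $\tau$ is known and the $\varepsilon_t$ are independent standard normal variables, independent of $\{Z_t\}$. If $\Omega$ and $\lambda$ were known, the $w'(Y_t-\lambda)$ would be sufficient given the regressors, and the minimax risk in (1) would be $\mathcal R^0(v^*)$.

For any positive sequence $\tau=\tau_T$, and fixed $\rho\in(1,\infty)$ and $\eta>0$, define

$$\mathcal O_1=\{\Omega:v^*=\tau,\ v\le\rho\tau\},\qquad \mathcal O_2=\{\Omega:v^*=\tau,\ \|\Omega/(N\tau)-I\|\le\eta\}.$$

**Theorem 5.** *Let Assumption 9 hold and $\{Z_t\}$ be stationary.*

*(i) With $\gamma=\gamma(c,\rho)$, for every $\epsilon\in(0,1)$,*

$$\mathcal R^0((1-\epsilon)\gamma\tau)-o(1)\le\mathcal R(\mathcal O_1)\le\mathcal R^0((1+\epsilon)\gamma\tau)+o(1).$$

*(ii) If $c>0$, there is $\gamma_0>1$, depending only on $c$ and $\eta$, such that $\mathcal R(\mathcal O_2)\ge\mathcal R^0(\gamma_0\tau)-o(1)$.*

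*The lower bounds hold even if $\lambda$ is known.*

Since $\gamma(c,\rho)=\rho$ for $c\ge1$, the worst-case variance of the simple average cannot be improved once $N\ge T$. The least favourable matrices in (i) are ill-conditioned. Part (ii) shows that some loss persists for nearly spherical ones, though it does not give the exact constant.

We now specialize to kernel estimation. For $M>0$, take

$$\mathcal M_T=\big\{x\mapsto\vartheta\,\{\tau/(Ta^q)\}^{1/2}K((x-z)/a):|\vartheta|\le M\big\}. \tag{8}$$

**Theorem 6.** *Let Assumptions 1, 3, 5 and 9 hold, and let $K$ have bounded support. With the infimum taken over all estimates $\dot m$,*

$$\liminf_{M\to\infty}\ \liminf_{T\to\infty}\ \inf_{\dot m}\ \sup_{m\in\mathcal M_T,\ \Omega\in\mathcal O_1}E\min\Big[\frac{\{\dot m-\bar m(z)\}^2}{\tau\sum_t\ell_t^2},\,M^3\Big]\ge\gamma(c,\rho).$$

*For $c>0$ the same holds with $\mathcal O_2$ and $\gamma_0$. If $c>0$ and $K$ also has $s$ continuous derivatives, then no estimate satisfies (5) along all sequences of models that obey Assumptions 1–6 with the given $N$.*

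Applied along subsequences, the last statement shows that the growth condition $N/T\to0$ in Theorem 1 is necessary.

## Appendix A. Proofs of Theorems 1–6

Lemma 1, with $\phi_t=1$ and $\phi_t=K_t$, gives

$$\frac{\sum_tK_t}{Ta^q}\to_pf(z),\qquad \frac{\sum_tK_t^2}{Ta^q}\to_p\kappa f(z),\qquad L_j\to_p\frac12. \tag{A.1}$$

**Proof of Theorem 1.** Let $\Omega_j^0$ be defined like $\hat\Omega_j$, with $U_t$ in place of $Y_t$. If $\mathbf 1'u=1$, then $u'Y_t=u'\lambda+m(Z_t)+u'U_t$. By Taylor's theorem, $u'\lambda+m$ is within $Ca^s$ of a member of $\mathcal G$, uniformly on $W$. Hence, for all such $u$,

$$\big|(u'\hat\Omega_ju)^{1/2}-(u'\Omega_j^0u)^{1/2}\big|\le Ca^s .$$

Lemma 3 and the inequality $\hat v_j\le w'\hat\Omega_jw$ now yield

$$\{1-o_p(1)\}|\hat w_j|_\Omega-Ca^s\le\hat v_j^{1/2}\le\{1+o_p(1)\}v^{*1/2}+Ca^s .$$

Put $\delta_j=\hat w_j-w$. By (3),

$$|\delta_j|_\Omega^2=o_p(v^*)+O_p(a^sv^{*1/2}+a^{2s}). \tag{A.2}$$

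Since $|\hat w_j|_\Omega^2\ge v^*$, we also have $\hat v_j/v^*\to_p1$ when $a^{2s}=o(v^*)$.

Because $\hat\lambda_j-\lambda=(I-\mathbf 1e')\bar U_j$,

$$\hat m(z)-\tilde m^*(z)+\Delta=\sum_{j=1}^2\delta_j'\Big(\sum_{t\in B_j}\ell_tU_t-L_j\bar U_j\Big). \tag{A.3}$$

For nonrandom $u$, Lemma 1, Assumption 6 and inequality (B.1) give

$$E\Big(\sum_{t\in B_j}K_tu'U_t\Big)^2\le CTa^q|u|_\Omega^2,\qquad E(u'\bar U_j)^2\le C|u|_\Omega^2/T . \tag{A.4}$$

Taking $u=w-e$ and using (3) gives the order of $\Delta$.

The vector $\delta_j$ depends only on the data in $\mathcal Q_j$. For large $T$, its joint law with the data in $B_j$ is therefore within $\beta(\lfloor T/5\rfloor)\to0$, in total variation, of the product of the marginals. Under the product law, (A.4) applies conditionally on $\delta_j$. Chebyshev's inequality and (A.1) then show that the $j$th term of (A.3) is $|\delta_j|_\Omega\,O_p\{(Ta^q)^{-1/2}\}$. By (A.2) this is

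$$o_p(\sigma_T)+O_p\{(\sigma_Ta^s)^{1/2}(Ta^q)^{-1/4}+a^s(Ta^q)^{-1/2}\}=o_p(\sigma_T+a^s).$$

If $a^{2s}=o(v^*)$, then (A.2) is $o_p(v^*)$ and the term is $o_p(\sigma_T)$. ∎

**Proof of Theorem 2.** Since $a^qv/v^*\to0$, Theorem 1 gives $\hat m(z)-\tilde m^*(z)=o_p(\sigma_T)$ and $\hat v/v^*\to_p1$. Apply Lemma 2 to $\phi_t=w'U_t/v^{*1/2}$, and use (A.1). ∎

**Proof of Theorem 3.** Let $I_t=1(Z_t\in W)$, $p_h=EI_t$ and $n=|\mathcal Q_j|$. By Assumption 3, $p_h$ has exact order $h^q$.

Let $X_t$ be any of $1$, $U_t/N^{1/2}$ and $\mathrm{vec}(U_tU_t')/N$. Minkowski's inequality gives $E(|X_t|^{\mu/2}\mid Z_t)\le C$. Truncate $X_t$ at $|X_t|\le M$, and apply the coupling of Appendix B to the truncated part. This gives

$$E\Big|\sum_{t\in\mathcal Q_j}\{I_tX_t-E(I_tX_t)\}\Big|\le Cnp_hM^{1-\mu/2}+2Mn\beta(k)+M(knp_h)^{1/2}.$$

As $M$ is arbitrary, the left side is $o(np_h)$. So the mean of $U_t$ over $\mathcal T_j$ has norm $o_p(N^{1/2})$. By Assumption 8, the mean of $U_tU_t'$ differs from $\Omega$ by $o_p(N)$ in Frobenius norm.

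On the constraint set, $|u|^2\le C_0/N$ and $\sum_i|u_i|\le C_0^{1/2}$, so $|u|_\Omega\le C$. Also, $m$ varies by at most $Ch$ on $W$. It follows that $u'(\hat\Omega_j-\Omega)u=o_p(1)$ uniformly on that set. The set contains $w$, so (3) gives $|\delta_j|_\Omega=o_p(1)$.

For nonrandom $u$ with $\sum_i|u_i|\le2C_0^{1/2}$, the variable $u'U_t$ has bounded conditional $\mu$th moment. Its conditional variance at $x$ is at most $|u|_\Omega^2+C\min\{\psi(|x-z|),1\}$. By Lemma 1 and (B.1), (A.4) therefore holds with right sides $CTa^q\{|u|_\Omega^2+o(1)\}$ and $C/T$, uniformly in such $u$.

The total variation argument used for Theorem 1 now shows that (A.3) is $o_p\{(Ta^q)^{-1/2}\}$. Finally, $\Delta=O_p(T^{-1/2})$. ∎

**Proof of Theorem 4.** We have $P(Z_t\notin W)+P(K_t\neq0)\to0$ and $d=o(T)$, so $\nu/T\to_p1$. Condition on the regressors, and express the residuals in an orthonormal basis of the residual space. Then $S=X'X$ with $X=r\mathbf 1'+G$, where $G$ has $\nu$ independent $\mathcal N(0,\Omega)$ rows and $|r|^2\le CTa^{2s}=o(Tv^*)$. Lemma 4, applied along almost surely convergent subsequences, gives $|\check w|_\Omega^2/v^*\to_p\gamma(c,\rho)$.

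The matrix $G$ is independent of the $U_t$ with $t\notin\mathcal T$. Since $\mathcal G$ contains the constants, it is also jointly independent of these and $\sum_{t\in\mathcal T}U_t$. Now

$$\check m(z)-\bar m(z)=\sum_t(\ell_t-T^{-1})\,\check w'U_t+T^{-1}\sum_te'U_t,$$

and $\ell_t=0$ on $\mathcal T$. Given the regressors and $G$, this is normal with mean zero and variance

$$\Big(\sum_t\ell_t^2-T^{-1}\Big)|\check w|_\Omega^2+v/T .$$

The result follows from (A.1) and $a^qv/v^*\to0$. ∎

**Proof of Theorem 5.** After subtracting a fixed member of $\mathcal M_T$ from the data, we may suppose that every $m$ vanishes outside $E_T$. Condition on the regressors. The number $n$ of dates with $Z_t\in E_T$ is $o_p(T)$. In each direction we use the data of one model to simulate those of the other, with total variation error tending to zero. As the loss is bounded, this compares the risks.

*Upper bound.* From the dates with $Z_t\notin E_T$, reserve $n'=\lceil\{(n+1)T\}^{1/2}\rceil$. On the rest of these dates, compute the centred matrix $S$ of sums of squares and products of $Y_t$, and form (6) with $\nu=T-n-n'-1$.

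Lemma 4 applies along every subsequence on which $v/v^*$ converges, and $\gamma(c,\cdot)$ is nondecreasing. Hence

$$\tau\le|\check w|_\Omega^2\le(1+\epsilon/2)\gamma\tau$$

with probability tending to one, uniformly over $\mathcal O_1$.

Given $\check w$, the variables $x_t=\check w'Y_t$ at the $n+n'$ unused dates are independent $\mathcal N(\check w'\lambda+m(Z_t),|\check w|_\Omega^2)$. Let $\bar x$ and $\hat\tau$ be their sample mean and variance over the reserved dates. With $\tau_1=(1+\epsilon)\gamma\tau$ and simulated standard normal $\varepsilon_t^*$, put

$$y_t=x_t-\bar x+(\tau_1-\hat\tau)_+^{1/2}\varepsilon_t^*\qquad\text{when }Z_t\in E_T .$$

Given $(\check w,\bar x,\hat\tau)$, these are independent and normal. Their means are $m(Z_t)+O_p\{(\tau/n')^{1/2}\}$ and their variance is $\tau_1\{1+O_p(n'^{-1/2})\}$, with errors common to all $t$ and uniform in the parameters. Their Kullback–Leibler divergence from the law in (7) with variance $\tau_1$ is thus $O_p(n/n')=o_p(1)$.

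At all other dates, $y_t$ can be simulated exactly. Pinsker's inequality gives the upper bound.

*Lower bounds.* If $c=0$ then $\gamma=1$, and it suffices to reveal $\Omega$ and $\lambda$. So suppose $c>0$, and set $\lambda=0$.

Let the columns of $H$ be an orthonormal basis of the orthogonal complement of $\mathbf 1$. Take $p\le\min(N-1,T)$, $b\in\mathbb R^p$ and a nonsingular $p\times p$ matrix $A$. Define $\Omega(b,A)$ by

$$e'U_t=\tau^{1/2}(\varepsilon_t+b'\xi_t),\qquad H'U_t=\begin{pmatrix}A'\xi_t\\ \xi_t^*\end{pmatrix},$$

where $(\varepsilon_t,\xi_t,\xi_t^*)$ is a standard normal $N$-vector. Then $v^*=\tau$ and $v=\tau(1+|b|^2)$.

Apart from the uninformative $\xi_t^*$, the data are

$$y=\mathbf m+\tau^{1/2}(\varepsilon+\Xi b),\qquad D=\Xi A,$$

where $\Xi$ has rows $\xi_t'$ and $\mathbf m$ has elements $m(Z_t)$. We shall choose a prior for $(b,A)$ and a constant $\gamma_1$ such that:

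- **(a)** $\Omega(b,A)$ lies in the relevant class with probability tending to one.
- **(b)** Up to $o(1)$ in total variation, the marginal law of $(y-\mathbf m,D)$ is one under which $y-\mathbf m$, given $D$, is $\mathcal N(0,\tau V)$ for some $V=V(D)\ge I$.
- **(c)** The law of $V$ is invariant under orthogonal conjugation, and $T^{-1}\operatorname{tr}V^{-1}\le\gamma_1^{-1}+o_p(1)$.

Suppose these hold, and fix $0<\gamma_2<\gamma_1$. Let $J$ be the $T\times n$ matrix selecting the dates with $Z_t\in E_T$. By Lemma 6, $\gamma_2J'V^{-1}J\le I$ with probability tending to one. This inequality is equivalent to $V\ge\gamma_2JJ'$.

Let $y^0$ be the $n$-vector of observations at those dates from (7), with variance $\gamma_2\tau$. Draw $D$ and, if $V\ge\gamma_2JJ'$, add to $Jy^0$ an independent $\mathcal N(0,\tau(V-\gamma_2JJ'))$ vector. Since $JJ'\mathbf m=\mathbf m$, the result is $\mathcal N(\mathbf m,\tau V)$ given $D$.

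Every rule for the panel thus yields a rule for (7) whose risk is at most the prior average of the panel risk plus $o(1)$, uniformly in $m$. By (a), $\mathcal R^0(\gamma_2\tau)\le\mathcal R(\mathcal O)+o(1)$ for the relevant class $\mathcal O$. It remains to construct the priors.

For (i), let $p=\min(N-1,T)$, $\bar c=\min(c,1)$ and $0<g<(\rho-1)/\bar c$. Take $(b/g^{1/2},A)$ from Lemma 5, with total variation error $1/T$. Then $|b|^2\to_pg\bar c<\rho-1$, which gives (a). Properties (b) and (c) hold with $V=I+gQQ'$, where $QQ'$ is the projection on the columns of $D$, and

$$\gamma_1^{-1}=1-\bar c+\frac{\bar c}{1+g}.$$

As $g\uparrow(\rho-1)/\bar c$, this tends to $1-\bar c+\bar c^2/(\bar c+\rho-1)=1/\gamma(c,\rho)$.

For (ii), let $p=\min(N-1,\lfloor T/4\rfloor)$, so that $p/T\to c'=\min(c,1/4)>0$. Take $A=I$ and $b\sim\mathcal N(0,gI/p)$. In the orthonormal basis $(N^{-1/2}\mathbf 1,H)$, the matrix $\Omega/(N\tau)$ is $LL'$ with $\|L-I\|=|b|$. Since $|b|^2\to_pg$, (a) holds if $2g^{1/2}+g<\eta$.

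Property (b) holds exactly, with $V=I+g\Xi\Xi'/p$. The smallest singular value of $\Xi$ exceeds $T^{1/2}-p^{1/2}-x$ with probability at least $1-\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Its square therefore exceeds $p/2$ with probability tending to one. So (c) holds with $\gamma_1^{-1}=1-c'+c'/(1+g/2)<1$. Take any $\gamma_0\in(1,\gamma_1)$. ∎

**Proof of Theorem 6.** Consider (7) with variance $\gamma'\tau$ and $m$ in (8). Put $\chi_T=\{\sum_tK_t^2/(Ta^q)\}^{1/2}$. Given the regressors, the statistic $\sum_tK_ty_t/(\tau\sum_tK_t^2)^{1/2}$ is sufficient and is $\mathcal N(\vartheta\chi_T,\gamma')$. When $\sum_tK_t>0$,

$$\bar m(z)\Big/\Big(\tau\sum_t\ell_t^2\Big)^{1/2}=\vartheta\chi_T .$$

An estimate of $\vartheta\chi_T$ can be projected on $[-M\chi_T,M\chi_T]$, so truncating the loss is immaterial when $4\chi_T^2\le M$.

Give $\vartheta$ the density $M^{-1}\cos^2\{\pi\vartheta/(2M)\}$ on $[-M,M]$. By the van Trees inequality (Gill and Levit, 1995), the conditional Bayes risk is at least $\{1/\gamma'+\pi^2/(M\chi_T)^2\}^{-1}$. By (A.1), $\chi_T^2\to_p\kappa f(z)>0$. Both lower bounds now follow from Theorem 5, applied to the loss divided by $M^3$.

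For the last statement take $\tau=Ta^{2s+q}$, so that $\sigma_T=a^s$. For each fixed $M$, the functions in (8) satisfy Assumption 4. Every sequence of these models with $\Omega\in\mathcal O_2$ therefore satisfies Assumptions 1–6. Also $\Delta=o_p(\sigma_T)$, because $v/v^*\le1+\eta$.

The variable $\{\tilde m^*(z)-\bar m(z)\}/(\tau\sum_t\ell_t^2)^{1/2}$ is standard normal. An estimate satisfying (5) along all these sequences would thus have limiting maximum risk at most 1, for every $M$. This contradicts $\gamma_0>1$. ∎

## Appendix B. Lemmas 1–6

We use two standard facts. First, for functions $X$ and $X'$ of observations $j$ periods apart,

$$|\mathrm{Cov}(X,X')|\le C\alpha(j)^{1-2/\mu}(E|X|^\mu E|X'|^\mu)^{1/\mu} \tag{B.1}$$

(Davydov, 1968).

Second, split consecutive dates into $k$ arithmetic progressions of step $k$. On each progression, the $(Z_t,U_t)$ can be coupled with independent variables having the same marginal law, each differing from the original with probability at most $\beta(k)$ (Berbee, 1979).

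Lemmas 1 and 2 are versions, uniform in the error distribution, of results of the type given by Robinson (1983).

**Lemma 1.** *Let Assumptions 1, 3 and 5 hold, and let $\phi_t=\phi_T(Z_t,U_t)$ satisfy $E(|\phi_t|^\mu\mid Z_t)\le C$. Uniformly in such functions and in sets $B$ of dates,*

$$\mathrm{Var}\Big(\sum_{t\in B}K_t\phi_t\Big)=|B|\{\mathrm{Var}(K_1\phi_1)+o(a^q)\}=O(|B|a^q).$$

**Proof.** Let $c_j$ be the lag-$j$ autocovariance of $K_t\phi_t$. For $j\ge1$, Hölder's inequality gives

$$E|K_1K_{1+j}\phi_1\phi_{1+j}|\le(E|K_1K_{1+j}|)^{1-2/\mu}\{CE(|K_1||\phi_1|^\mu)\}^{2/\mu}\le Ca^{2q-2q/\mu}.$$

Since $E|K_1\phi_1|\le Ca^q$, we get $|c_j|\le Ca^{2q-2q/\mu}$. By (B.1), also $|c_j|\le C\alpha(j)^{1-2/\mu}a^{2q/\mu}$.

Use the first bound for $j\le\epsilon a^{-q(1-2/\mu)}$ and the second for larger $j$. Assumption 1 gives $\sum_{j\ge1}|c_j|\le C\epsilon a^q+o(a^q)$ for every $\epsilon>0$. Finally, $E(K_1\phi_1)^2\le Ca^q$. ∎

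**Lemma 2.** *Suppose in addition that $E(\phi_t\mid Z_t)=0$, and that $E(\phi_t^2\mid Z_t=x)\to1$ as $x\to z$, uniformly in $T$. Then $(Ta^q)^{-1/2}\sum_tK_t\phi_t\to_d\mathcal N(0,\kappa f(z))$.*

**Proof.** By dominated convergence, $a^{-q}E(K_1\phi_1)^2\to\kappa f(z)$. Let $M=\min(\log T,Ta^q)^{1/4}$. Replace $\phi_t$ by $\phi_t1(|\phi_t|\le M)$ minus its conditional mean given $Z_t$. By Lemma 1, the resulting change in the normalized sum has variance $O(M^{2-\mu})+o(1)$. The new normalized summands $X_t$ satisfy $|X_t|\le CM|K_t|(Ta^q)^{-1/2}$, which tends to zero uniformly.

Form alternating long and short blocks, of lengths $p=\lfloor T^{1/3}/\log T\rfloor$ and $r=\lfloor T^{1/3}/\log^2T\rfloor$. By Lemma 1, the short blocks and the final incomplete block are negligible, and the variances of the long-block sums add to $\kappa f(z)+o(1)$.

The characteristic function of the total of the long-block sums differs from its value under independence by at most $16(T/p)\alpha(r)$ (Volkonskii and Rozanov, 1959). This tends to zero, because Assumption 1 and monotonicity give $\alpha(r)=o(r^{-2\mu/(\mu-2)})$.

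It remains to check Lindeberg's condition for a long-block sum $\Sigma$. If $Ta^{3q}\ge1$, then $|\Sigma|\le CM/\log T\to0$.

If $Ta^{3q}<1$, note that $|\Sigma|>\epsilon$ and $\max_t|X_t|\le\epsilon/2$ imply $\sum X_t^2\le\frac12(\sum|X_t|)^2$, and hence $\Sigma^2\le2\sum_{t\ne t'}|X_tX_{t'}|$. By Assumption 3,

$$(T/p)\,E\{\Sigma^21(|\Sigma|>\epsilon)\}\le CM^2pa^q\le CM^2/\log T\to0 .\qquad∎$$

**Lemma 3.** *Under Assumptions 1–3 and 5–7, the matrices $\Omega_j^0$ in the proof of Theorem 1 satisfy*

$$\inf_{|u|_\Omega=1}u'\Omega_j^0u\ge1-o_p(1),\qquad w'\Omega_j^0w\le\{1+o_p(1)\}v^* .$$

**Proof.** Let $I_t=1(Z_t\in W)$, $p_h=EI_t$ and $n=|\mathcal Q_j|$. For a large fixed $M$, $|u|_\Omega=1$ and $g\in\mathcal G$, define

$$F_t(u,g)=I_t\min[\{u'U_t-g(Z_t)\}^2,M^2].$$

We first bound its mean. Let $\xi$ have mean zero and $E|\xi|^\mu\le C$. If $|y|\le M/2$, then $|\xi-y|>M$ implies both $|\xi|>M/2$ and $|\xi-y|\le2|\xi|$. Hence

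$$E\min\{(\xi-y)^2,M^2\}\ge E\xi^2-CM^{2-\mu}.$$

If $|y|>M/2$, the left side is at least $(M/4)^2P(|\xi|\le M/4)\ge1$. Conditioning on $Z_t$ and using Assumption 6, we obtain for all $u$ and $g$

$$EF_t(u,g)\ge p_h\{1-\psi(h)-CM^{2-\mu}\}. \tag{B.2}$$

Next consider the events $\{Z_t\in W,\ u'U_t-g(Z_t)>y\}$, for $u\in\mathbb R^N$, $g\in\mathcal G$ and $y\in\mathbb R$. They are positivity sets of a linear space of functions of dimension at most $d^*=N+d+1$, so their VC dimension is at most $d^*$. Their indicators have envelope $I_t$.

For $n_1$ independent observations, the expected supremum of the absolute centred count over such a class is at most $C(d^*n_1p_h)^{1/2}$, with $C$ universal (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Coupling on each of the $k$ progressions bounds the corresponding quantity over $\mathcal Q_j$ by

$$n\beta(k)+C(kd^*np_h)^{1/2}.$$

This is $o(np_h)$, by Assumption 7 and the bound on $d$. In particular, $|\mathcal T_j|/(np_h)\to_p1$.

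Now $F_t(u,g)=\int_0^{M^2}I_t1\{|u'U_t-g(Z_t)|>y^{1/2}\}\,dy$, and the integrand is a sum of two indicators from the class. Therefore

$$\sup_{u,g}\Big|\sum_{t\in\mathcal Q_j}\{F_t(u,g)-EF_t(u,g)\}\Big|=o_p(np_h). \tag{B.3}$$

Since $|\mathcal T_j|\,u'\Omega_j^0u\ge\inf_g\sum_{t\in\mathcal Q_j}F_t(u,g)$ and $M$ is arbitrary, (B.2) and (B.3) prove the first claim.

For the second, take $u=w/v^{*1/2}$. Then

$$|\mathcal T_j|\,u'\Omega_j^0u\le\sum_{t\in\mathcal Q_j}F_t(u,0)+\sum_{t\in\mathcal Q_j}I_t(u'U_t)^21(|u'U_t|>M).$$

By (B.3), the first sum is at most $np_h\{1+\psi(h)+o_p(1)\}$. The second has mean at most $Cnp_hM^{2-\mu}$. Let $M\to\infty$. ∎

The next lemma extends the Gaussian case of the calculation of Bodnar et al. (2018) to allow an approximation error and the boundary values of $c$ and $\rho$.

**Lemma 4.** *Let $S=X'X$ with $X=r\mathbf 1'+G$, where $G$ has $\nu\to\infty$ independent $\mathcal N(0,\Omega)$ rows and $r$ is nonrandom with $|r|^2=o(\nu v^*)$. Suppose $(N-1)/\nu\to c$ and $v/v^*\to\rho$, with $\rho<\infty$ if $c\ge1$. Then $|\check w|_\Omega^2/v^*\to_p\gamma(c,\rho)$.*

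**Proof.** When $\hat c\ge1$ we have $|\check w|_\Omega^2=v$, as required. So suppose $p=N-1<\nu$.

Choose an $N\times p$ matrix $H$ with $H'\mathbf 1=0$ and $H'\Omega H=I$. Write weights summing to one as $u=e-v^{*1/2}Hb$, and let $b_0$ correspond to $w$. By (3),

$$|u|_\Omega^2/v^*=1+|b-b_0|^2,\qquad |b_0|^2=v/v^*-1 .$$

Moreover, $Xu/v^{*1/2}=\varepsilon+\Xi(b_0-b)$, where $\Xi=GH$ has independent standard normal elements and $\varepsilon=(r+Gw)/v^{*1/2}$. Since $H'\Omega w=0$, $\varepsilon$ is independent of $\Xi$. Also $|\varepsilon|^2/\nu\to_p1$.

The minimizer of $u'Su$ corresponds to $b_0+\zeta$, where $\zeta=(\Xi'\Xi)^{-1}\Xi'\varepsilon$. The minimum is $(\mathbf 1'S^{-1}\mathbf 1)^{-1}=v^*\Lambda$, where $\Lambda$ is the residual sum of squares of $\varepsilon$ on $\Xi$. Thus

$$|\check w|_\Omega^2/v^*=1+|\hat\theta\zeta-(1-\hat\theta)b_0|^2 . \tag{B.4}$$

By rotation invariance of $\Xi$, $\zeta$ is spherically symmetric, and the law of $(\zeta/|\varepsilon|,\Lambda/|\varepsilon|^2)$ does not depend on $r$. If $r=0$, then $\Lambda\sim\chi^2_{\nu-p}$ and $|\zeta|^2$ is distributed as a ratio $\chi^2_p/\chi^2_{\nu-p+1}$ of independent variables (Muirhead, 1982, Theorem 3.2.12). In general these laws therefore hold up to factors $1+o_p(1)$. As $e'Se=\nu v\{1+o_p(1)\}$,

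$$\hat R=\Big[\frac v{v^*}\,\frac{\nu-p}{\Lambda}\{1+o_p(1)\}-1\Big]_+ .$$

Suppose $c<1$, and put $x=c/(1-c)$. Then $|\zeta|^2\to_px$ and $\hat R=|b_0|^2+o_p(v/v^*)$. Also $|b_0'\zeta|\le|b_0|\,o_p(1)$, by spherical symmetry if $c>0$ and because $|\zeta|\to_p0$ if $c=0$. There are three cases.

- If $\rho<\infty$ and $x+\rho>1$, then $\hat\theta\to_p(\rho-1)/(x+\rho-1)$, and (B.4) tends to $1+x(\rho-1)/(x+\rho-1)$.
- If $x=0$ and $\rho=1$, then (B.4) tends to 1.
- If $\rho=\infty$, then $1-\hat\theta=O_p(|b_0|^{-2})$, and (B.4) tends to $1+x$.

In each case the limit is $\gamma(c,\rho)$.

Finally suppose $c=1$. The variables $j/\chi^2_j$, $j\ge1$, are uniformly tight. Hence $\hat R=O_p(1)$, $\hat\theta=O_p(1-\hat c)$ and $|\zeta|^2=O_p\{(1-\hat c)^{-1}\}$. So $\hat\theta|b_0+\zeta|\to_p0$, and (B.4) tends to $\rho$. ∎

The next lemma reproduces the effect of the $g$-prior of Zellner (1986), which depends on the observed design, by a prior that does not. Spreading a prior over the triangular group is the classical Hunt–Stein device; see Kiefer (1957).

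**Lemma 5.** *Let $\Xi$ be a $T\times p$ standard normal matrix, $p\le T$, and let $\epsilon>0$. There are a random vector $b$ and a random nonsingular matrix $A$, independent of each other and of $\Xi$, such that:*

*(i) $E|b|^2=p/T$ and $\mathrm{Var}(|b|^2)\le1/T$;*

*(ii) the law of $(\Xi b,\Xi A)$ is within $\epsilon$, in total variation, of that of $(Qx,QA)$, where $Q$ is uniform on the $T\times p$ matrices with orthonormal columns, $x\sim\mathcal N(0,I_p)$, and $Q,x,A$ are independent.*

**Proof.** Write $\Xi=QR$, with $R$ upper triangular with positive diagonal. By the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14), the elements of $R$ are independent, with $R_{jj}^2\sim\chi^2_{T-j+1}$ and $R_{jl}\sim\mathcal N(0,1)$ for $l>j$. By rotation invariance, $Q$ is uniform and independent of $R$.

Let $\zeta_1,\dots,\zeta_p$ be independent, with $\zeta_j$ the first coordinate of a uniform point on the unit sphere of $\mathbb R^{T-j+1}$. Then $R_{jj}\zeta_j\sim\mathcal N(0,1)$. For $j=p,\dots,1$, define

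$$b_j=\zeta_j\Big(1-\sum_{l>j}b_l^2\Big)^{1/2}.$$

Condition on the $\zeta_l$ and the rows of $R$ with index $l>j$. Then $(Rb)_j=R_{jj}b_j+\sum_{l>j}R_{jl}b_l$ is a sum of independent centred normal variables whose variances add to one. Hence $x=Rb\sim\mathcal N(0,I_p)$.

We have $1-|b|^2=\prod_j(1-\zeta_j^2)$. With $i=T-j+1$, the first two moments of $1-\zeta_j^2$ are $(i-1)/i$ and $(i^2-1)/\{i(i+2)\}$. Their products telescope to

$$\frac{T-p}{T}\qquad\text{and}\qquad\frac{(T-p)(T-p+2)}{T(T+2)},$$

which proves (i).

Let $A$ be upper triangular with independent elements, $\log A_{jl}$ being uniform on $[2(p-j)M,\{2(p-j)+1\}M]$ for $l\ge j$. Fix $T$ and $R$, and let $M\to\infty$. Condition on the rows of $A$ below the $j$th, or equivalently on those of $RA$. Then

$$(RA)_{jl}=R_{jj}A_{jl}+c_{jl},$$

where $|c_{jl}|$ is at most $O(\exp(-M))$ times the lower endpoint of the support of $A_{jl}$, uniformly in the conditioning rows.

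On their supports, $A_{jl}$ and $(RA)_{jl}$ have densities $1/(My)$ and $1/\{M(y-c_{jl})\}$. The intersection of the supports has probability $1-O(1/M)$ under the first, and on it the ratio of the densities tends to one uniformly. The total variation distance is therefore $O(1/M)$.

Summing over the elements, from the last row upwards, shows that the law of $RA$ given $R$ approaches that of $A$. By dominated convergence, the laws of $(Q,R,b,RA)$ and $(Q,R,b,A)$ are within $\epsilon$ for large $M$. Since $(\Xi b,\Xi A)=(QRb,QRA)$, (ii) follows. ∎

**Lemma 6.** *Let $V\ge I$ be a random $T\times T$ matrix whose law is invariant under orthogonal conjugation. Let $J$ be a nonrandom $T\times n$ matrix with orthonormal columns, where $n=o(T)$. Then $\|J'V^{-1}J-T^{-1}\operatorname{tr}(V^{-1})I\|\to_p0$.*

**Proof.** Replace $V$ by $OVO'$, where $O$ is an independent uniform orthogonal matrix, and condition on $V$. For a unit vector $x$, $x'J'OV^{-1}O'Jx$ is a 2-Lipschitz function of the uniform unit vector $O'Jx$, with mean $T^{-1}\operatorname{tr}V^{-1}$. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), it deviates from this mean by more than $\epsilon$ with probability at most $2\exp(-T\epsilon^2/C)$.

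The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. A union bound completes the proof. ∎

## References

Bai, J., Choi, S.H., Liao, Y., 2021. Feasible generalized least squares for panel data with cross-sectional and serial correlations. Empir. Econ. 60, 309–326.

Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematisch Centrum, Amsterdam.

Bodnar, T., Parolya, N., Schmid, W., 2018. Estimation of the global minimum variance portfolio in high dimensions. European J. Oper. Res. 266, 371–390.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, Amsterdam, pp. 317–366.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691–696.

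DeMiguel, V., Garlappi, L., Nogales, F.J., Uppal, R., 2009. A generalized approach to portfolio optimization: improving performance by constraining portfolio norms. Manage. Sci. 55, 798–812.

Dicker, L.H., 2013. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. Electron. J. Stat. 7, 1806–1834.

Fan, J., Zhang, J., Yu, K., 2012. Vast portfolio selection with gross-exposure constraints. J. Amer. Statist. Assoc. 107, 592–606.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. 28, 573–601.

Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. 2015, 12991–13008.

Lee, J., Robinson, P.M., 2015. Panel nonparametric regression with fixed effects. J. Econometrics 188, 346–362.

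Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley, New York.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166, 1175–1194.

Robinson, P.M., 1983. Nonparametric estimators for time series. J. Time Series Anal. 4, 185–207.

Robinson, P.M., 2012. Nonparametric trending regression with cross-sectional dependence. J. Econometrics 169, 4–14.

Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. Ann. Statist. 14, 1139–1151.

Soberon, A., Mazzanti, M., Musolesi, A., Rodriguez-Poo, J.M., 2025. Efficient estimation of a partially linear panel data model with cross-sectional dependence. J. Multivariate Anal., article 105393.

Soberon, A., Rodriguez-Poo, J.M., Robinson, P.M., 2022. Nonparametric panel data regression with parametric cross-sectional dependence. Econom. J. 25, 114–133.

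van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.

Volkonskii, V.A., Rozanov, Yu.A., 1959. Some limit theorems for random functions. I. Theory Probab. Appl. 4, 178–197.

Zellner, A., 1986. On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In: Bayesian Inference and Decision Techniques. North-Holland, Amsterdam, pp. 233–243.

Ziemann, I., Tu, S., Pappas, G.J., Matni, N., 2023. The noise level in linear regression with dependent data. arXiv:2305.11165.
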